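# On untwisting the domino-parity inequalities for the *STSP* at planar points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domino-parity (*DP*) constraints for the Symmetric Travelling Salesman Problem can be separated efficiently at points of the subtour polytope whose support graph is planar. The constraints found in this way may have many non-regular dominoes, whereas a comb has none and a twisted comb has one. We ask how much is missed at such points if the number of non-regular dominoes is limited.

Violations are measured on the usual scale, on which the largest possible is 1. We show that the largest violation of a *DP*-constraint by a planar point on $n$ nodes which satisfies all comb constraints is $1-\Theta(1/n)$. If the point satisfies all *DP*-constraints with at most one non-regular domino, the violation is at most $4/5$. This constant is best possible, and it remains so if any fixed positive number of non-regular dominoes is allowed. We also show that if a planar point violates a *DP*-constraint by more than $20/21$, then a violated comb or twisted comb constraint, and hence a violated facet, can be found in polynomial time.

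## 1 Introduction

The *Symmetric Travelling Salesman Problem* (*STSP*) asks for a cheapest Hamiltonian cycle, or *tour*, in the complete graph $K_n=(V,E)$. Cutting plane methods for it start from the subtour polytope $SEP(n)$, which consists of the vectors $x\in\mathbf R^E$ with

$$
\begin{aligned}
x(\delta(v))&=2 &&\text{for all } v\in V,\\
x(\delta(S))&\ge 2 &&\text{for all } \emptyset\ne S\subsetneq V,\\
0\le x_e&\le 1 &&\text{for all } e\in E.
\end{aligned}
$$

We call $x\in SEP(n)$ a *planar point* if its support graph, formed by the edges with $x_e>0$, is planar.

The best known cuts beyond $SEP(n)$ are the comb constraints, which induce facets of the convex hull of tours [8]. Finet and Drouin-Touchette [6] recently proved that separating them is NP-hard, using non-planar points. For planar points, Fleischer and Tardos [7] gave an algorithm which finds a violated comb whenever some comb is violated by 1, the largest possible amount. Letchford [9], building on the dominoes of [1], introduced the larger class of *DP*-constraints, and showed how to find a most violated one at a planar point in $O(n^3)$ time.

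Boyd, Cockburn and Vella [3] implemented Letchford's algorithm, and Cook, Espinoza and Goycoolea [5] applied it to very large instances. In [3] the dominoes of a constraint are divided into regular and non-regular ones. The non-regular dominoes are what distinguishes the constraint from a comb, and they can make it long when it is written as a sum of cuts. The twisted comb constraints have exactly one non-regular domino and induce facets [2]. The smallest of them appears in [4]. Naddef [10] and Naddef and Wild [11] describe many more *DP*-facets.

The experiments in [3] produced many violated constraints other than combs, and Letchford's algorithm gives no control over how many non-regular dominoes they have. This suggests a question which, to our knowledge, has not been studied. *If a planar point satisfies every DP-constraint with at most $k$ non-regular dominoes, by how much can it violate a DP-constraint?* We obtain the following answers.

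| Constraints satisfied by the planar point | Worst-case violation of a *DP*-constraint |
|---|---|
| combs ($k=0$), for $n\ge 80$ | between $1-\frac{45}{n-34}$ and $1-\frac1{2n}$ |
| combs and twisted combs | supremum over $n$ between $\frac45$ and $\frac{20}{21}$ |
| all with at most $k$ non-regular dominoes, for any fixed $k\ge1$ | supremum over $n$ exactly $\frac45$ |

Thus the first non-regular domino lowers the supremum from 1 to $4/5$, and no fixed number of further ones lowers it again. The lower bound in the first row comes from a twisted comb.

The upper bounds are algorithmic. In particular, we find a violated comb whenever some *DP*-constraint is violated by more than $1-1/(2n)$, which extends the guarantee of [7]. If twisted combs are accepted as well, we find a violated facet under a condition on the violation which does not depend on $n$.

Section 2 describes the *DP*-constraints. Section 3 proves the upper bounds, and Sections 4 and 5 construct the points which give the lower bounds.

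We write $x(F)=\sum_{e\in F}x_e$. For disjoint node sets $A$ and $B$, the set of edges between them is $E(A:B)$, and $x(A:B)=x(E(A:B))$. We put $\delta(A)=E(A:V\setminus A)$. Symmetric difference is denoted by $\Delta$. Edges and edge sets are identified with their incidence vectors.

## 2 The *DP*-constraints

**Definition** A *domino* $D$ is a partition of $V$ into three non-empty *compartments* $A,B,C$. Two of them, say $A$ and $B$, are its *inside* compartments, and $E(A:B)$ is its *semicut*. Its *weight* at $x$ is

$$
w(D)=x(A:B)+x(B:C)+x(C:A)-3=\sum_{X\in\{A,B,C\}}\Big(\tfrac12x(\delta(X))-1\Big). \tag{1}
$$

**Definition** Let $D_1,\dots,D_p$ be dominoes, with $p$ odd. Let $F\subseteq E$ be such that the symmetric difference of $F$ and the $p$ semicuts is $\delta(H)$ for some $H\subseteq V$, called the *handle*. The corresponding *DP-constraint* is

$$
\Lambda(x):=x(F)+\sum_{i=1}^p w(D_i)\ \ge\ 1, \tag{2}
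$$

and its *violation* at $x$ is $1-\Lambda(x)$.

This is constraint (9) of [3] with $3p$ subtracted from both sides. On $SEP(n)$ every term of $\Lambda$ is non-negative. Choosing a different pair of inside compartments for a domino changes the handle, but changes neither $F$ nor the constraint [3, Theorem 3.3]. We do this freely.

**Definition** [3] A domino with inside compartments $A,B$ is *regular* if $E(A:B)\subseteq\delta(H)$ and $A\cup B$ is contained in a single compartment of every other domino. If $p\ge3$ and all dominoes are regular, (2) is the *comb constraint*

$$x(\delta(H))+\sum_i x(\delta(A_i\cup B_i))\ge 3p+1.$$

If just one domino is non-regular, and each of its compartments contains the insides of at least two regular dominoes, (2) is a *twisted comb constraint*.

We begin with the usual parity argument.

**Lemma 2.1** *If $y$ is a 2-factor of $K_n$, then $\Lambda(y)$ is an odd integer. If also $y(\delta(X))>0$ for every compartment $X$, then $\Lambda(y)\ge1$.*

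**Proof** Modulo 2, $\Lambda(y)$ equals $y(\delta(H))+\sum_i y(\delta(A_i\cup B_i))-3p$, and $y$ is even on every cut. Under the second hypothesis all terms of $\Lambda(y)$ are non-negative. □

**Definition** Two dominoes *cross* if their compartments can be numbered $X_1,X_2,X_3$ and $Y_1,Y_2,Y_3$ so that $X_i\cap Y_i\neq\emptyset$ for $i=1,2,3$.

Non-crossing dominoes are central to [10, 11]. We prove the reduction that we need.

**Lemma 2.2** *If two dominoes of a DP-constraint cross, there is a DP-constraint $\Lambda'\ge1$ on the other $p-2$ dominoes such that $\Lambda'\le\Lambda$ on $SEP(n)$.*

**Proof** Take the two semicuts to be $E(X_1:X_2)$ and $E(Y_1:Y_2)$, and let $Z_{ij}=X_i\cap Y_j$. For an edge $e$, count how many of the two dominoes separate its ends, subtract the number of cuts $\delta(Z_{ii})$ containing $e$, and call the result $c_e$. Then $c_e\ge0$. Since $x(\delta(Z_{ii}))\ge2$, the value $cx$ is at most the sum of the two weights.

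Put $U=Z_{12}\cup Z_{21}$ and $F'=E(X_1:X_2)\,\Delta\,E(Y_1:Y_2)\,\Delta\,\delta(U)$. An edge with $c_e=0$ lies within one $Z_{ij}$, or joins two sets $Z_{ii}$, or joins some $Z_{ij}$ to $Z_{ii}$ or $Z_{jj}$. In each case it is not in $F'$. Hence $x(F')\le cx$. Now delete the two dominoes, replace $F$ by $F\Delta F'$, and replace $H$ by $H\Delta U$. □

If $D$ and $D'$ do not cross, König's theorem gives compartments $X$ of $D$ and $X'$ of $D'$ with $X\cup X'=V$. They are unique, since the other two compartments of $D'$ are contained in $X$ and vice versa. We say that $D'$ *lies in* $X$. Note that two dominoes with a common compartment always cross.

**Definition** In a family of pairwise non-crossing dominoes, $D$ is a *leaf* if all the other dominoes lie in the same compartment of $D$.

Regular dominoes are leaves, and a leaf remains a leaf in any subfamily containing it.

**Lemma 2.3** *Suppose $x\in SEP(n)$ violates a DP-constraint whose $p$ dominoes are pairwise non-crossing.*

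*(a) If no other domino lies in the compartment $X$ of $D$, then $H$ does not split $X$, and no edge of $F$ has both ends in $X$.*

*(b) Every leaf is regular, provided that the compartment in which the other dominoes lie is not taken as an inside compartment.*

*(c) $3\le p\le n-2$.*

**Proof** For a domino $D$ with compartments $A,B,C$, equation (1) gives $2\le x(\delta(C))\le 2+2w(D)$, and so

$$
1-w(D)\le x(A:B)\le 1+w(D). \tag{3}
$$

(a) No edge inside $X$ belongs to a semicut. If $H$ splits $X$ into $X_1$ and $X_2$, then $E(X_1:X_2)\subseteq F$. But $x(X_1:X_2)\ge 2-\frac12x(\delta(X))\ge1-w(D)$, which gives $\Lambda(x)\ge1$. So $H$ does not split $X$, and the second assertion follows.

(b) Let $A,B$ be the inside compartments of a leaf. Their union is contained in one compartment of every other domino, and by (a) $H$ splits neither of them. If they were on the same side of $H$, then $E(A:B)\subseteq F$, and (3) would give $\Lambda(x)\ge1$.

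(c) If $p=1$, then $H$ separates $A$ from $B$ and does not split $C$. So $F$ contains $E(A:C)$ or $E(B:C)$, which is again impossible by (3).

For the upper bound, fix a node, and call the union of the two compartments which avoid it the *body* of a domino. Two bodies are either disjoint, or one is contained in one of the two halves of the other. By induction, a set of $s\ge1$ nodes contains at most $s-1$ bodies. Take $s=n-1$. □

## 3 Untwisting a *DP*-constraint at a Planar Point

Throughout this section $x$ is a planar point and $G$ is its support graph, with a fixed embedding. The edges of $G$ are identified with those of its dual, and edge $e$ has length $x_e$. We speak of *nodes* of $G$ and *vertices* of the dual.

### 3.1 Odd Systems in the Dual Graph

The following description is due to Letchford [9]. Call a domino *light* if its weight is less than 1. Each compartment of a light domino has a cut of weight less than 4, so it induces a connected subgraph of $G$. By (3), any two compartments are adjacent. Thus $\delta(A),\delta(B),\delta(C)$ are circuits of the dual, and they are the only circuits in their union.

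It follows that the edges of $G$ in $E(A:B)$, $E(B:C)$ and $E(C:A)$ form three internally disjoint dual paths with the same two ends. We call the paths the *rails* of the domino, and their ends its *poles*. We represent a light domino $D$ by a *link*, which is a new edge of length $w(D)$ joining its poles.

**Definition** An *odd system* $Q$ consists of some dual edges and the links of an odd number of pairwise non-crossing light dominoes, such that every vertex has even degree in $Q$. Its total length is $\ell(Q)$.

The cuts of $G$ are exactly the sets of dual edges with all degrees even. Exchanging semicuts for links therefore turns a *DP*-constraint with non-crossing light dominoes into an odd system, and conversely, with $\ell(Q)=\Lambda(x)$.

Suppose $\ell(Q)<1$. By Lemma 2.3, the violated constraint given by $Q$ has no more non-regular dominoes than $Q$ has non-leaves. It is a comb constraint if there are no non-leaves. It is a twisted comb constraint if there is one non-leaf and at least two dominoes lie in each of its compartments.

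Every odd system contains one which is a circuit. Passing to it increases neither the length nor the set of non-leaves.

### 3.2 Splitting at a Domino

Our main tool uses the rails of a domino to divide one system into several.

**Lemma 3.1** *Let $D$ be a domino of an odd system $Q$. Let $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_r=Q$, and suppose that for each $0<j<r$ there is a rail of $D$ containing all vertices of odd degree in $Z_j$. Then there are odd systems $Q_1,\dots,Q_r$ such that, apart from $D$, the dominoes of $Q_j$ are those of $Z_j\setminus Z_{j-1}$, and*

$$
\ell(Q)-1\ \ge\ \sum_{j=1}^r\big(\ell(Q_j)-1\big)-2(r-1)\,w(D). \tag{4}
$$

**Proof** For $0<j<r$, the rail for $Z_j$ and the link of $D$ form a circuit, of length at most $1+2w(D)$ by (3). Partition this circuit into two sets, each having the same vertices of odd degree as $Z_j$. Exactly one of them contains the link. Let $L_j$ be the set whose number of links has the same parity as that of $Z_j$, and let $L'_j$ be the other. Put $L_0=L'_r=\emptyset$ and

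$$Q_j=L_{j-1}\,\Delta\,(Z_j\setminus Z_{j-1})\,\Delta\,L'_j .$$

Each $Q_j$ has even degrees and an odd number of links. Their lengths sum to at most $\ell(Q)+(r-1)(1+2w(D))$. □

Suppose now that $Q$ is a circuit. Deleting the link of $D$ leaves a path between the poles of $D$. The vertices of this path which lie on rails of $D$ divide it into *segments*.

*All dominoes of a segment lie in the same compartment of $D$.* Indeed, a vertex off the rails is a face of $G$ whose nodes all belong to one compartment. Two such vertices joined by a dual edge have the same compartment. If $D'$ lies in $X$, then each pole of $D'$ is a face containing nodes of $X$, so it is either on a rail of $D$ or has compartment $X$. The assertion follows by walking along the segment.

We may cut the path at any chosen ends of segments, obtaining $r$ *pieces*. Since both poles lie on every rail, Lemma 3.1 applies with $Z_j$ equal to the union of the first $j$ pieces, for $j<r$. It gives one odd system for each piece.

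### 3.3 The Upper Bounds

**Lemma 3.2** *Suppose $x$ satisfies all comb constraints. If an odd system $Q$ has at most $p$ dominoes, where $p\ge2$, and each has weight at most $W$, then $\ell(Q)+2(p-2)W\ge1$.*

**Proof** We use induction on the number of non-leaves, and may assume that $Q$ is a circuit. If all dominoes are leaves, then $\ell(Q)\ge1$.

Otherwise take a non-leaf $D$. Cut its path into $r$ pieces so that the $j$th contains $p_j-1\ge1$ dominoes, all lying in one compartment of $D$. Then $D$ is a leaf of every $Q_j$ in which it occurs. Since $\sum_j(p_j-1)\le p-1$, induction and (4) give

$$\ell(Q)-1\ge-2W\Big(r-1+\sum_j(p_j-2)\Big)\ge-2W(p-2).\qquad\square$$

To remove the dependence on $p$, we first treat systems with one non-leaf.

**Definition** For $b\ge0$, the point $x$ has *property $P(b)$* if it satisfies all comb constraints, and $\ell(Q)+b\,w(D)\ge1$ for every odd system $Q$ with exactly one non-leaf $D$.

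A planar point which satisfies all *DP*-constraints with at most one non-regular domino has property $P(0)$.

**Lemma 3.3** *If $x$ satisfies all comb and twisted comb constraints, then it has property $P(8)$.*

**Proof** Let $D$, with compartments $A,B,C$, be the only non-leaf of $Q$. We may assume $\ell(Q)<1$.

Suppose first that no domino lies in $C$. Let $Z_1$ consist of the dual edges of $Q$ which, as edges of $G$, have an end in $A$, together with the links of the dominoes lying in $A$. By Lemma 2.3(a), every other dual edge of $Q$ has an end in $B$. So a vertex of odd degree in $Z_1$ is a pole of $D$, or a face containing nodes of both $A$ and $B$. It is then on both circuits $\delta(A)$ and $\delta(B)$, and hence on the rail $E(A:B)$. Lemma 3.1 with $r=2$ gives two systems consisting of leaves. Therefore

$$\ell(Q)+2w(D)\ge1. \tag{5}$$

In general we may assume that $Q$ is a circuit and that a domino lies in each compartment of $D$. Since $Q$ does not give a twisted comb, exactly one domino lies in some compartment, say $C$. Cut the path at the ends of that domino's segment. This gives at most three systems. The one for that segment consists of leaves. Each of the others consists of leaves or satisfies (5). By (4), $\ell(Q)-1\ge-4w(D)-4w(D)$. □

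For the general case we always split at the lightest non-leaf. The cost of splitting can then be charged to the lightest non-leaf of each segment that contains one, and no domino is charged twice.

**Proposition 3.4** *Suppose $x$ has property $P(b)$, and let $a=4+2b$. For a non-empty set $\mathcal M$ of dominoes with total weight $w(\mathcal M)$ and least weight $\mu$, put*

$$f(\mathcal M)=b\mu+a\,(w(\mathcal M)-\mu),$$

*and put $f(\emptyset)=0$. If $\mathcal M$ is the set of non-leaves of an odd system $Q$, then $\ell(Q)+f(\mathcal M)\ge1$.*

**Proof** We use induction on $|\mathcal M|$. The case $|\mathcal M|\le1$ is property $P(b)$. The function $f$ is monotone under inclusion, so we may assume that $Q$ is a circuit.

Choose $D\in\mathcal M$ of weight $\mu$. Suppose $g$ of its segments contain members of $\mathcal M$, and let $\mathcal M_1,\dots,\mathcal M_g$ be the resulting partition of $\mathcal M\setminus\{D\}$. Cut at both ends of each of these segments. The pieces are these $g$ segments and at most $g+1$ others, so $r-1\le2g$.

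In the system for the $i$th of these segments, $D$ is absent or is a leaf. Its non-leaves therefore belong to $\mathcal M_i$. By induction, its length minus 1 is at least

$$-f(\mathcal M_i)\ge-a\,w(\mathcal M_i)+(a-b)\mu.$$

In each of the other systems only $D$ can be a non-leaf, so its length minus 1 is at least $-b\mu$. Now (4) gives

$$
\ell(Q)-1\ge-a\,(w(\mathcal M)-\mu)+g(a-b)\mu-(g+1)b\mu-4g\mu=-f(\mathcal M).\qquad\square
$$

**Theorem 3.5** *Let $x\in SEP(n)$ have a planar support graph, and suppose it violates some DP-constraint by $\nu$.*

*(a) If $\nu>1-1/(2n)$, then $x$ violates a comb constraint.*

*(b) If $\nu>20/21$, then $x$ violates a comb or twisted comb constraint.*

*(c) If $\nu>4/5$, then $x$ violates a DP-constraint with at most one non-regular domino.*

*In each case, for rational $x$, such a constraint can be found in polynomial time.*

**Proof** Lemmas 2.2 and 2.3 give an odd system $Q$ with $\ell(Q)\le1-\nu$ and with $p$ dominoes, where $3\le p\le n-2$.

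If $x$ satisfies all comb constraints, Lemma 3.2 with $W=\ell(Q)$ gives $\ell(Q)\ge1/(2p-3)>1/(2n)$. This proves (a). If $x$ has property $P(b)$, then Proposition 3.4 and the inequality $f(\mathcal M)\le a\,\ell(Q)$ give $\ell(Q)\ge1/(5+2b)$. Taking $b=8$ proves (b), and taking $b=0$ proves (c).

For the algorithm, start with a most violated *DP*-constraint [9] and perform the steps of these proofs. Each splitting in Lemma 3.2 or Proposition 3.4 creates $O(n)$ systems, and no domino is chosen for such a splitting twice. Lemma 3.3 replaces a system by at most five. The number of systems is thus polynomial. The calculations above show that one of the final systems has length less than 1, and it gives the required constraint. □

## 4 Planar Points which Satisfy All Comb Constraints

We now show that the threshold in Theorem 3.5(a) must tend to 1 at the rate $1/n$. In our example the boundary of the handle spirals many times through the three compartments of one domino.

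**Theorem 4.1** *For every $n\ge80$ there is a planar point of $SEP(n)$ which satisfies all comb constraints and violates a twisted comb constraint by at least $1-45/(n-34)$.*

**Proof** First let $n=15m+5$ with $m\ge5$, and put $t=1/(2m-2)$.

*The point.* For $0\le j\le3m$, *block* $j$ has nodes $p_j,q_j,p'_j,q'_j,c_j$. Let $y$ have value $1/2$ on the edges of the triangles $c_jp_jq_j$ and $c_jp'_jq'_j$, and value 1 on

$$q_jp_{j+3},\ q'_jp'_{j+3}\ \ (j\le3m-3),\qquad p_jp'_j\ \ (j\le2),\qquad q_jq'_j\ \ (j\ge3m-2).$$

The blocks with $j\equiv i\pmod 3$ form the *column* $V_i$. On each column, $y$ is the average of two Hamiltonian cycles. One visits every $c_j$ between $p_j$ and $q_j$, and the other visits it between $p'_j$ and $q'_j$. Define

$$\sigma_j=p'_jp_{j+1}+q'_jq_{j+1}-p'_jq'_j-p_{j+1}q_{j+1},\qquad x=y+t\sum_{j=0}^{3m-1}\sigma_j .$$

Draw the columns side by side around a cylinder, with the primed nodes on the right of each column. The new edges between neighbouring columns preserve the order of their ends, so the support of $x$ is planar.

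*The subtour constraints.* The degree constraints and bounds clearly hold. Any two columns are joined by total weight $2mt=1+2t$, so $x(\delta(V_i))=2+4t$.

Suppose a partition of a column into non-empty sets $I,J$ separates $h$ of the pairs $p_jq_j$, $p'_jq'_j$. The triangles are edge-disjoint, so $y(I:J)\ge\max(2,h)$. Hence

$$x(I:J)\ge\max(2,h)-ht\ge2-2t. \tag{6}$$

If $S$ splits at least two columns, (6) gives $x(\delta(S))\ge2$. If it splits exactly one, then $\delta(S)$ contains at most one negative edge of each $\sigma_j$, and an even number of its four edges. So $x(\delta(S))\ge y(\delta(S))\ge2$. Thus $x\in SEP(n)$.

*The twisted comb.* Take the domino $D=\{V_0,V_1,V_2\}$ with semicut $E(V_0:V_1)$. For each edge $q_jp_{j+3}$ and $q'_jp'_{j+3}$, take the domino whose inside compartments are its two ends. Let $H$ be the union of the blocks with $\lceil j/3\rceil$ odd. This is a twisted comb. We have $x(F)=0$, and all its regular dominoes have weight 0. Hence $\Lambda(x)=w(D)=3/(m-1)$.

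*A violated comb must use $D$.* We write $x$ as the mean of a random 2-factor. Select each pair $\{\sigma_j,\sigma_{j+4}\}$, with indices modulo $3m$, with probability $t/2$. With the remaining probability $1-3mt/2\ge0$, select nothing.

In each block, visit $c_j$ on one of the two sides, avoiding any side whose edge a selected $\sigma$ removes. The two selected vectors involve disjoint blocks, and each side is excluded with probability at most $t$. We can therefore arrange that each side is used with probability $1/2$. Add the selected vectors to the three resulting cycles. They join different pairs of columns, so the result is either a tour or the three column cycles. Its mean is $x$.

Suppose $x$ violates a comb constraint. By Lemma 2.1, some domino of the comb has a compartment which is a union of columns. If its other two compartments split a column, then by (6) its weight is at least $(2+4t)+(2-2t)-3>1$. This is impossible, so the domino is $D$.

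*No comb using $D$ is violated.* Two columns are the inside compartments of $D$, and they are split by neither the handle nor any other domino. Shrink them to nodes $\beta$ and $\gamma$, on the left and right of the third column. This gives a comb constraint on the shrunken graph with the same violation.

The third column has at least $m-1$ blocks with $0<j<3m$. For such a block consider the tours

$$\beta\,p_j\cdots p'_j\,c_j\,q_j\cdots q'_j\,\gamma\,\beta\qquad\text{and}\qquad\gamma\,p'_j\cdots p_j\,c_j\,q'_j\cdots q_j\,\beta\,\gamma .$$

The dots run around the parts of the column above and below block $j$, visiting each other $c_i$ on either side with probability $1/2$. Average these tours over $m-1$ such blocks.

The shrunken point is this average plus a non-negative combination of the vectors $\beta\gamma$, $\ \beta p_j+\beta q_j-p_jq_j$ and $\gamma p'_j+\gamma q'_j-p'_jq'_j$. The left-hand side of a comb constraint is a sum of cuts, so it is non-negative on each of these vectors. The constraint is therefore satisfied, a contradiction.

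Finally, for general $n$ take $m=\lfloor(n-5)/15\rfloor$. Subdivide $p_0p'_0$ with the remaining nodes, counting them as part of block 0. The proof is unchanged, and $3/(m-1)\le45/(n-34)$. □

## 5 Sharpness of the Constant 4/5

**Theorem 5.1** *Let $k\ge1$ and let $K>k$ be odd. There is a planar point of $SEP(21K)$ which satisfies every DP-constraint with at most $k$ non-regular dominoes, and violates some DP-constraint by*

$$\frac{4(K-k)}{5K-4k}.$$

### 5.1 The Construction

A *cell* has nodes $u_1,\dots,u_4$, $v_1,\dots,v_4$, and the sets $A=\{a_1,\dots,a_8\}$ and $B=\{b_1,\dots,b_5\}$. Its edges are:

- the cycles $u_1u_2u_3u_4v_1v_2v_3v_4$, $\ a_1a_2\cdots a_7$ and $b_1b_2\cdots b_5$;
- the edges from $a_8$ to $a_1,a_5,a_6,a_7$;
- the edges $u_ia_i$ and $v_ib_i$ for $i\le4$, and the edges $a_7b_5$ and $a_6b_1$.

Draw the first cycle as a rectangle, with $u_1,\dots,u_4$ going down the left side and $v_1,\dots,v_4$ going up the right. Placing $A$ and $B$ side by side within it gives a plane drawing. Arrange $K$ cells in a ring, joining $v_4$ and $v_1$ of each cell to $u_1$ and $u_4$, respectively, of the next. The resulting graph is planar.

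Define $z$ on this graph as follows. In every cell, it has value 1 on the paths $u_2u_3u_4$, $v_2v_3v_4$, $a_2a_3a_4a_5$ and $b_2b_3b_4b_5$. It has value 0 on $u_3a_3$, $u_4a_4$, $v_3b_3$ and $v_4b_4$. On all other edges of the graph it has value $1/2$. Within a cell, $z$ is the average of the Hamiltonian paths

$$
\begin{aligned}
&u_4u_3u_2u_1\,a_1a_2a_3a_4a_5a_6a_8a_7\,b_5b_4b_3b_2b_1\,v_1v_2v_3v_4,\\
&u_1\,v_4v_3v_2\,b_2b_3b_4b_5b_1\,a_6a_7a_1a_8a_5a_4a_3a_2\,u_2u_3u_4\,v_1 .
\end{aligned}
\tag{7}
$$

Each of them joins opposite corners of the rectangle.

Now fix one cell, and put $X=A\cup B$ for that cell. In it, take either the path $u_1u_2u_3u_4v_1v_2v_3v_4$ or the path $u_4u_3u_2u_1v_4v_3v_2v_1$. Continue through the other $K-1$ cells, using the two paths (7) alternately. Since $K-1$ is even, we obtain Hamiltonian cycles $R_1$ and $R_2$, respectively, of $V\setminus X$.

We can insert $A$ and $B$ into either cycle by the following replacements:

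$$
\begin{array}{llll}
\alpha: & u_1u_2\to u_1\,a_1a_7a_6a_8a_5a_4a_3a_2\,u_2, & \beta: & v_1v_2\to v_1\,b_1b_5b_4b_3b_2\,v_2,\\
\alpha': & u_3u_4\to u_3\,a_3a_2a_1a_7a_8a_6a_5a_4\,u_4, & \beta': & v_3v_4\to v_3\,b_3b_2b_1b_5b_4\,v_4 .
\end{array}
$$

For $i=1,2$, let $S_i,T_i,M_i,M'_i$ be the tours obtained from $R_i$ using $(\alpha,\beta)$, $(\alpha',\beta')$, $(\alpha',\beta)$ and $(\alpha,\beta')$, respectively. Let $Y_i$ be the 2-factor formed by $R_i$ and the cycle $a_7a_8a_1a_2a_3a_4a_5a_6b_1b_2b_3b_4b_5$. Comparing edges gives

$$
4z=Y_1+Y_2+S_1+S_2,\qquad S_i+T_i=M_i+M'_i. \tag{8}
$$

The only cut on which $Y_i$ vanishes is $\delta(X)$, and $S_i(\delta(X))=4$. Hence $z\in SEP(21K)$.

Write $z^j=(T_1+T_2)/2$ when the fixed cell is cell $j$. The point for Theorem 5.1 is

$$
x=\frac{4(K-k)\,z+z^1+\dots+z^K}{5K-4k}. \tag{9}
$$

It is a convex combination of points of $SEP(21K)$, and its support is contained in our planar graph.

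### 5.2 The Constraints which the Point Satisfies

Let $D^j$ be the domino $\{A,B,V\setminus X\}$ of cell $j$. For a *DP*-constraint with non-crossing dominoes, call cell $j$ *twisted* if $D^j$ is one of the dominoes and another domino lies in its compartment $A$ or $B$.

**Lemma 5.2** *If the dominoes are non-crossing and cell $j$ is not twisted, then $4\Lambda(z)+\Lambda(z^j)\ge5$.*

**Proof** Since $\Lambda$ is affine, by (8) we must show that

$$
\sum_{i=1,2}\big(2\Lambda(Y_i)+\Lambda(S_i)+\Lambda(M_i)+\Lambda(M'_i)\big)\ge10. \tag{10}
$$

Call a domino *special* if $X$ or $V\setminus X$ is one of its compartments. There are at most two, because non-crossing dominoes do not share compartments. At $Y_i$, special dominoes have weight at least $-1$ and the others have non-negative weight. Since $\Lambda(Y_i)$ is odd, it is at least $-1$. Also, each of $S_2-S_1$, $M_2-M_1$ and $M'_2-M'_1$ equals $Y_2-Y_1$.

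If both values $\Lambda(Y_i)$ are positive, (10) is clear. If exactly one is positive, then the three tours with that index have $\Lambda\ge3$, and the sum is at least 12. So assume $\Lambda(Y_1)=\Lambda(Y_2)=-1$. It now suffices to prove $\Lambda(M_i)\ge3$ and $\Lambda(M'_i)\ge3$.

Suppose instead that $\Lambda(M_1)=\Lambda(M_2)=1$. A special domino exists, since $\Lambda(Y_1)<0$. Every special domino has weight at least 1 at $M_i$, since $M_i(\delta(X))=4$. So there is exactly one, and its other two compartments are paths of both $M_1$ and $M_2$. Moreover, all other terms of $\Lambda$ vanish at these tours.

Deleting $X$ from $M_1$ and from $M_2$ gives different partitions of $V\setminus X$ into two paths. The special compartment is therefore $V\setminus X$, and the special domino is $D^j$. It has weight $-1$ at $Y_1$ and $Y_2$, so all other terms of $\Lambda$ vanish there too.

Consider the cycle $a_4u_4v_1b_1a_6a_5$. Each of its edges belongs to $M_1$ or $Y_1$, so none belongs to $F$. It has one edge in the semicut of $D^j$ and an even number in $\delta(H)$. Hence it has an odd number in the semicut of another domino $D'$.

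The cell is not twisted, so $X$ is contained in one compartment of $D'$. It follows that $X$, $u_4$ and $v_1$ are in three different compartments. As $D'$ has weight 0 at $M_1$, the only edges of $M_1$ between its compartments are $a_4u_4$, $u_4v_1$ and $v_1b_1$. Thus $\{u_4\}$ and $\{v_1\}$ are compartments of $D'$. But $Y_2$ does not use $u_4v_1$, so $D'$ has weight 1 at $Y_2$, a contradiction.

The argument for $M'$ is the same, with the indices 1 and 2 exchanged. It uses the cycle $a_1u_1v_4b_4b_5a_7a_8$, whose edges belong to $M'_2$ or $Y_2$, and the fact that $Y_1$ does not use $u_1v_4$. □

**Proof of Theorem 5.1** Take a *DP*-constraint with at most $k$ non-regular dominoes. By Lemma 2.2, it suffices to treat one with non-crossing dominoes and at most $k$ non-leaves.

If cell $j$ is twisted and $D^j$ is a leaf, then no other $D^i$ occurs, because $D^i$ lies in the third compartment of $D^j$. Thus either just one cell is twisted, or every twisted cell contributes a non-leaf. In both cases we can choose a set $J$ of exactly $k$ cells containing all the twisted ones. Each $z^j$ is an average of tours, so $\Lambda(z^j)\ge1$. By (9) and Lemma 5.2,

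$$
(5K-4k)\,\Lambda(x)=\sum_{j\in J}\Lambda(z^j)+\sum_{j\notin J}\big(4\Lambda(z)+\Lambda(z^j)\big)\ge k+5(K-k).
$$

Hence $x$ satisfies the constraint.

For a violated constraint, take seven dominoes from each cell. One is $D^j$, with semicut $E(A:B)$. The inside compartments of the other six are the ends of

$$u_2u_3,\quad a_2a_3,\quad a_4a_5,\quad v_2v_3,\quad b_2b_3,\quad b_4b_5 .$$

The total number $7K$ is odd. Let $H$ contain $u_1,u_2,v_3,v_4,b_3,b_4$ and $A\setminus\{a_3,a_4\}$ from every cell. The edges of our graph in $\delta(H)$ are exactly its semicut edges, and the semicuts are disjoint. So $F$ contains no edge of the graph.

At $z$ all these dominoes have weight 0. At $z^j$ the same holds, except that $D^j$ has weight 1. Therefore $\Lambda(x)=K/(5K-4k)$, which gives the stated violation. □

Letting $K\to\infty$ and applying Theorem 3.5(c), we obtain our main result.

**Corollary 5.3** *Fix $k\ge1$. Over all $n$, and all planar points of $SEP(n)$ which satisfy every DP-constraint with at most $k$ non-regular dominoes, the supremum of the violations of DP-constraints is exactly $4/5$.*

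The case $k=1$ also shows that the constant $20/21$ in Theorem 3.5(b) cannot be lowered below $4/5$. We have not determined its best value.
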